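# On the Minimax Regret of Online Coded Caching: Coding Makes Popularity Easier to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded caching with $K$ users, caches of size $M$, and i.i.d. requests from an unknown distribution, and ask whether coded delivery changes the difficulty of learning what to cache. A single cache has minimax regret $\Theta(\sqrt{MT})$ over $T$ slots. For every $K\ge2$, we show that a plug-in policy has regret
$$O\Big(K^2\big(\sqrt T+M^{\frac K{2K-1}}T^{\frac{K-1}{2K-1}}\big)\Big)$$
against the best uncoded placement with the best delivery, uniformly over libraries and request distributions. The cache size therefore drops out of the $\sqrt T$ term. The reason is that an optimal placement cannot separate a heavy group of almost equally popular files. We give matching lower bounds for $K=2,3$, and for every fixed $K$ at long horizons. We also prove that uncoded placement is information-theoretically optimal for two users under every request distribution. The two-user minimax regret over all schemes is thus $\Theta(\sqrt T+M^{2/3}T^{1/3})$.

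## I. Introduction

Caches reduce peak traffic by storing content before it is requested. When several caches share a broadcast link, one coded transmission can serve several users [2], [3]. What should be stored depends on file popularities, which have to be learned from past requests.

For known popularities, file grouping gives approximately optimal schemes [4], [5], and optimal placements have been studied for particular delivery rules [6], [7]. Under uncoded placement, the exact optimum has been found for two files [8] and for two users [9]. With coded placement allowed, the two-user optimum is known for uniform popularity [10] and for two files [11].

Nayak, Shah and Karamchandani [1] introduced regret into this setting. Their oracle is the order-optimal scheme of [5], which caches the files of popularity at least $1/(KM)$. Their regret bound does not grow with $T$, but it diverges when a popularity approaches that threshold. Their lower bound covers a restricted class of policies and replaces the rate by an approximation that is additive over files. Later work obtains $O(\sqrt T)$ regret for adversarial requests against a restricted benchmark [12] and proposes a ranking-based policy [13].

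Under an additive rate, every file near the threshold is a separate estimation problem. This is what produces the $\sqrt{MT}$ regret of a single cache [14], [15]. The actual rate of coded caching is not additive, which suggests a question: *with the actual rate and an exactly optimal oracle, is coded caching as hard to learn as ordinary caching?*

We show that, in its dependence on $M$, it is easier. For large $M$, at least $2M$ files and $T\ge M$, the minimax regret is as follows. The first row is included for comparison.

| Users | Schemes available to the policy and oracle | Minimax regret |
|---|---|---|
| $K=1$ | all | $\Theta(\sqrt{MT})$ |
| $K=2$ | all | $\Theta(\sqrt T+M^{2/3}T^{1/3})$ |
| $K=3$ | uncoded placement, any delivery | $\Theta(\sqrt T+M^{3/5}T^{2/5})$ |
| fixed $K\ge2$, $T\ge M^{2K}$ | uncoded placement, any delivery | $\Theta(\sqrt T)$ |

The upper bound needs no formula for the optimal rate. It rests on a rigidity property: if a narrow range of popularities carries much probability, an optimal placement treats all its files alike. This acts like the margin condition of statistical learning [16], but here it is a consequence of optimality. The idea that stability depletes the states near a threshold is familiar from the Coulomb gap [17].

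Section II gives the model. Section III analyzes the policy and its switching cost, and Section IV proves the lower bounds. Section V treats coded placement for two users, and Section VI lists what remains open. Lemmas are proved in the Appendix.

## II. System Model

A server holds $N$ independent uniform files $W_1,\dots,W_N$ of $F$ bits each. It broadcasts to $K$ users with caches of $MF$ bits. In each slot the caches $Z_1,\dots,Z_K$ are filled first. The users then make requests $\mathbf r=(r_1,\dots,r_K)$, which are i.i.d. over users and slots with an unknown law $\mathbf p$. The server sends a message from which every user decodes its file without error. The *load* is the message length divided by $F$, and $F$ may be arbitrarily large.

We consider three classes of schemes, $\mathcal X\subset\mathcal U\subset\mathcal A$:

- $\mathcal A$ contains all schemes.
- $\mathcal U$ contains those with uncoded placement and arbitrary delivery.
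- $\mathcal X$ contains those with uncoded placement and the zero-padded XOR delivery of [3], which is the delivery used in [1].

An uncoded placement splits each file into subfiles indexed by the sets of users that store them. The load is convex in the subfile sizes (Appendix A), so averaging over permutations of the users does not increase its expectation. We may therefore describe a placement by an array $a\ge0$. The entry $a_{i,l}$ is the fraction of file $i$ stored at *level* $l$, that is, divided equally among the sets of exactly $l$ users. The constraints are
$$\sum_{l=0}^Ka_{i,l}=1,\qquad \sum_{i,l}l\,a_{i,l}\le KM .$$

In either $\mathcal U$ or $\mathcal X$, let $L(\mathbf r,a)$ be the least load as $F\to\infty$, and let $\bar L(\mathbf p,a)$ be its expectation. We also allow empty requests $\emptyset$ and unnormalized arrays as arguments. For a row $u$, put
$$\phi_k(u)=\sum_lu_l\binom{K-k}l\Big/\binom Kl .$$
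This is the fraction of the file missing from all of $k$ given caches.

**Lemma 1.** *In both $\mathcal U$ and $\mathcal X$ the following hold.*

*(a) $L(\mathbf r,\cdot)$ is nondecreasing, subadditive and convex. It does not depend on level $K$ or on unrequested files, and $L$ is invariant under relabeling users or files. Moreover,*
$$|L(\mathbf r,a)-L(\mathbf r,a')|\le\sum_k\|a_{r_k}-a'_{r_k}\|_1 .$$

*(b) Withdrawing a request for file $i$ lowers the load by an amount in $[0,\|a_i\|_1]$.*

*(c) If file $i$ is requested, lowering $a_{i,0}$ by $x$ lowers the load by at least $x$.*

*(d) If $r_1,\dots,r_s$ are distinct files, then $L(\mathbf r,a)\ge\sum_{k\le s}\phi_k(a_{r_k})$. Equality holds if $s=K$ and these rows are equal.*

A small example shows the effect that we exploit. Take $K=2$ and $M=N/2$, with $N$ so large that repeated requests are negligible. Half of the files have popularity $(1+\epsilon)/N$ and half have $(1-\epsilon)/N$. Each user stores fractions $\frac12+x$ and $\frac12-x$ of the two kinds, with as little overlap between users as possible.

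Uncoded delivery has expected load $1-2\epsilon x$. Its optimum $x=\frac12$ requires identifying every popular file. Coding saves a further $\frac12-x$, so the load becomes $\frac12+(1-2\epsilon)x$. For $\epsilon<\frac12$ the optimum is now $x=0$, and there is nothing to learn.

An online policy $\pi$ in a class $\mathcal S$ chooses a scheme of $\mathcal S$ in each slot, using past requests and possibly randomness. Its regret is
$$R_\pi(T)=\sum_{t=1}^T\big(\mathbb E[\text{load in slot }t]-L^*_{\mathcal S}(\mathbf p)\big),$$
where $L^*_{\mathcal S}(\mathbf p)$ is the infimum of the expected load over $\mathcal S$. The minimax regret is $R^*_{\mathcal S}(T)=\inf_\pi\sup_{\mathbf p}R_\pi(T)$.

We write $p(J)=\sum_{i\in J}p_i$. The letter $C$ denotes absolute constants, and $c_K$ denotes positive constants that depend only on $K$.

## III. Online Scheme and Achievable Regret

Fix $K\ge2$ and one of the classes $\mathcal U,\mathcal X$. The policy $\mathcal P$ applies the plug-in principle of [1] to the exact load. It acts arbitrarily in the first slot, and in slot $t\ge2$ it does the following.

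- Compute the counts $n_i$ of the $n=K(t-1)$ past requests, and set $\hat p_i=n_i/n$.
- Use a minimizer $\hat a$ of $\bar L(\hat{\mathbf p},\cdot)$ that gives equal rows to files with equal counts.

Such a minimizer exists by compactness and convexity. Finding it is a linear program in $\mathcal X$, and also in $\mathcal U$ when $K=2$. We make no computational claim for $\mathcal U$ in general.

**Theorem 1.** *Let $\gamma=K/(2K-1)$. For all $N$, $M$, $\mathbf p$ and $T$,*
$$R_{\mathcal P}(T)\le CK^2\big(\sqrt T+M^\gamma T^{1-\gamma}\big).$$

The second term equals $\sqrt{MT}\,(M/T)^{1/(4K-2)}$. It is at most $\sqrt T$ once $T\ge M^{2K}$.

*Proof.* We use three lemmas. The first is the rigidity property.

**Lemma 2.** *Let $a$ be optimal for a distribution $\mathbf q$. Let $J$ be a set of at least $4K$ files whose popularities are positive and within a factor $1+\eta\le2$ of one another. If $q(J)>288\,\eta^{1/(K-1)}$, then all rows $a_i$, $i\in J$, are equal.*

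The second linearizes the load. Define the marginal saving on file $i$ by
$$g_i(\mathbf q,a)=\mathbb E_{\mathbf w\sim\mathbf q^{K-1}}\big[1+L((\emptyset,\mathbf w),a)-L((i,\mathbf w),a)\big].$$

**Lemma 3.** *The numbers $g_i=g_i(\mathbf q,a)$ lie in $[0,1]$ and sum to at most $K(M+1)$. For every distribution $\mathbf q+e$,*
$$\Big|\bar L(\mathbf q+e,a)-\bar L(\mathbf q,a)+K\sum_ie_ig_i\Big|\le\frac{K^2}2\min\big\{\|e\|_1^2,\;K(M+1)\|e\|_2^2\big\}.\tag{1}$$
*Suppose that $a$ is optimal for $\mathbf q$ and $q_i>q_j$. Then $g_i-g_j\ge-2K(q_i-q_j)$. If also $a_i=a_j$, then $g_i-g_j\le2K(q_i-q_j)$.*

The third bounds the bias caused by selecting files on their counts. For integers $j\ge1$, let $I_j=[j-\sqrt j,\,j+\sqrt j]$ and
$$G_j=\sum_{i:\,n_i\ge j}(\hat p_i-p_i),\qquad m_j=|\{i:n_i\ge j\}|,\qquad Q_j=\frac1n\sum_{i:\,n_i\in I_j}\sqrt{n_i}.$$

**Lemma 4.** *There are random variables $\zeta,\Lambda\ge0$ with $\mathbb E\zeta\le C/\sqrt n$ and $\mathbb E\Lambda\le C$ such that, simultaneously for all $j\ge1$,*
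$$G_j\le\zeta+Cj(m_j+\Lambda)/n,\tag{2}$$
*and, for all $j\ge25$ and $\theta\in[0,2/3]$,*
$$G_j\le\zeta+C(Q_j+\zeta)^{1-\theta}\big(\sqrt j\,(m_j+\Lambda)/n\big)^\theta.\tag{3}$$

*1) Reduction to thresholds.* Let $a^*$ be optimal for $\mathbf p$, and put $g_i=g_i(\hat{\mathbf p},\hat a)$. Since $\hat a$ is optimal for $\hat{\mathbf p}$, the excess load in slot $t$ is at most
$$[\bar L(\mathbf p,\hat a)-\bar L(\hat{\mathbf p},\hat a)]+[\bar L(\hat{\mathbf p},a^*)-\bar L(\mathbf p,a^*)].$$
Apply (1) at $\hat{\mathbf p}$ to the first bracket and at $\mathbf p$ to the second. The linear term of the second has mean zero, and $\mathbb E\|\hat{\mathbf p}-\mathbf p\|_2^2\le1/n$. Hence the expected excess is at most
$$K\,\mathbb E\sum_i(\hat p_i-p_i)g_i+K^3(M+1)/n.\tag{4}$$

Let $k_0<k_1<\cdots$ be the distinct counts. By symmetry, all files with count $k_s$ have the same saving $g^{(s)}$. For $s\ge1$ put
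$$d_s=\big[g^{(s)}-g^{(s-1)}-2K(k_s-k_{s-1})/n\big]_+ .$$
By Lemma 3, $d_s>0$ only if the counts $k_{s-1}$ and $k_s$ receive different rows. The same lemma gives
$$g_i=g^{(0)}+\sum_sd_s\mathbf 1\{n_i\ge k_s\}+b_i,\qquad |b_i|\le2K\hat p_i .$$
Evaluating this at the largest count, and summing it over all files, gives respectively
$$\sum_sd_s\le3K,\qquad \sum_sd_sm_{k_s}\le3K(M+1).\tag{5}$$
Since $\sum_i(\hat p_i-p_i)=0$, we also have
$$\sum_i(\hat p_i-p_i)g_i\le\sum_sd_sG_{k_s}+2K\|\hat{\mathbf p}-\mathbf p\|_2.\tag{6}$$

*2) The bias at one threshold.* Put $\zeta'=\zeta+\sqrt{K/n}$. We claim that $d_s>0$ implies
$$G_{k_s}\le C\zeta'+C\big((m_{k_s}+\Lambda)/n\big)^\gamma.\tag{7}$$

Let $j^*$ be the least positive integer with $j^*-\sqrt{j^*}>k_{s-1}$, and let $j=\min\{j^*,k_s\}$. Then
$$j-1-\sqrt j\le k_{s-1}<j\le k_s,$$
so $G_j=G_{k_s}$ and $m_j=m_{k_s}$. If $j<25$, then (7) follows from (2), from $G_j\le1$, and from $\min\{1,x\}\le x^\gamma$.

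Now let $j\ge25$, and suppose first that $Q_j>0$. Then $k_s\in I_j$, because either $j=k_s$ or all of $I_j$ lies above $k_{s-1}$. So the set $J$ of files with counts in $[j-1-\sqrt j,\,j+\sqrt j]$ contains two different rows. Its empirical popularities are within a factor $1+3/\sqrt j$.

Lemma 2, applied to $\hat{\mathbf p}$, leaves two cases. If $|J|<4K$, then $Q_j\le2\sqrt{K/n}$ by Cauchy–Schwarz. Otherwise $\hat p(J)\le Cj^{-1/(2K-2)}$, and $Q_j\le C\hat p(J)/\sqrt j$. In both cases, and trivially when $Q_j=0$,
$$Q_j+\zeta\le C\max\{\zeta',\,j^{-K/(2K-2)}\}.$$

If the maximum is $\zeta'$, use (3) with $\theta=0$. Otherwise use $\theta=\gamma\le2/3$. The powers of $j$ then cancel, because $(1-\gamma)\frac K{2K-2}=\frac\gamma2$. This proves (7).

*3) Summation.* By (5), (7), Hölder's inequality and Jensen's inequality,
$$\mathbb E\sum_sd_sG_{k_s}\le CK\Big(\sqrt{K/n}+\big((M+1)/n\big)^\gamma\Big).$$
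Insert this into (6) and (4). After $\tau=t-1\ge M+1$ slots, the expected excess load is at most
$$CK^2f(\tau),\qquad f(\tau)=\tau^{-1/2}+(M/\tau)^\gamma.\tag{8}$$
For $1\le\tau<M+1$ the same bound holds, since the load is at most $K$ and $f(\tau)\ge1$. Summing over slots proves the theorem. ∎

### A. Switching cost

As in [1], the switching cost is the number of slots in which the placement changes. A standard doubly exponential schedule, as in [20], keeps it small.

**Theorem 2.** *If $T\ge4$ is known, the bound of Theorem 1 is attainable with $O(\log\log T)$ switches, for every $N$, $M$ and $\mathbf p$.*

*Proof.* Let $b_k=(4/3)^k$ and $\tau_k=\lceil T2^{-b_k}\rceil$ for $k\ge0$, stopping when $\tau_k=1$. Recompute the placement only after the slots $\tau_k$. By (8), the slots in $(\tau_{k+1},\tau_k]$ contribute at most
$$CK^2\,T2^{-b_k}\,2^{2b_{k+1}/3}f(T)=CK^2\,Tf(T)\,2^{-b_k/9}.$$
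This is summable in $k$. The first slot and the slots after $\tau_0$ contribute at most $CK^2Tf(T)$. ∎

## IV. Lower Bound

**Theorem 3.** *Let $K\ge2$, let $M\ge8K$ be an integer, and let $N\ge2M$ and $T\ge M$.*

*(a) For each $\mathcal S\in\{\mathcal X,\mathcal U,\mathcal A\}$, we have $R^*_{\mathcal S}(T)\ge c_K(\sqrt T+M^{2/3}T^{1/3})$.*

*(b) If $K$ is odd, then $R^*_{\mathcal U}(T)\ge c_KM^{3/5}T^{2/5}$.*

*(c) If $K\ge3$ and $K-1$ divides $M$, then $R^*_{\mathcal X}(T)\ge c_KM^{\frac K{2K-2}}T^{\frac{K-2}{2K-2}}$.*

Thus Theorem 1 is tight in $\mathcal U$ for $K=2,3$, and in both classes for fixed $K$ and $T\ge M^{2K}$. In $\mathcal X$, its exponent $K/(2K-1)$ cannot be raised beyond $K/(2K-2)$.

*Proof.* Files not mentioned below have popularity zero. For any scheme, put $y_{k,i}=H(W_i|Z_k)/F$. The load is at least $\max_ky_{k,r_k}$. Since the files are independent, $\sum_i(1-y_{k,i})\le M$ for each $k$.

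*1) The term $\sqrt T$.* Since $M\ge8K$, there is an integer $m\le M$ with $y:=2-M/m\in[\frac1{2K},\frac1K]$. Take two blocks $A,B$ of $m$ files each, with popularity uniform within each block. Let $z=1-(1-p(B))^K$ be the probability that some request lies in $B$.

Average $y_{k,i}$ over users and within blocks to get $y_A,y_B$, with $y_A+y_B\ge y$. By convexity, the expected load is at least $zy_B+(1-z)y_A$. So the expected loads of any scheme on the two instances $z=\frac12\pm\delta$ sum to at least $y$.

Conversely, storing a fraction $Kx_i\le1$ of file $i$ at level $K-1$ and the rest at level $K$ gives XOR load $\max_kx_{r_k}$. Taking $x_i=y/2$ on both blocks achieves $y/2$. Taking $x_i=y$ on $B$ and $x_i=0$ on $A$ achieves $zy$.

Every scheme therefore has nonnegative excess loads on the two instances that sum to at least $\delta y$. For a suitable $\delta=c_K/\sqrt T$, Pinsker's inequality puts the two laws of the request history within total variation $\frac12$. The two regrets then sum to at least $T\delta y/2$.

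The remaining steps use $2m$ *light* files with
$$p_i=\frac\beta{2m}(1+\epsilon\xi_i),\qquad 1\le i\le2m.$$
Here $\xi_1,\xi_3,\dots$ are independent uniform signs and $\xi_{2s}=-\xi_{2s-1}$. All other popularities are independent of $\xi$. The next lemma is the usual Assouad argument.

**Lemma 5.** *Suppose that $\epsilon\le\frac12$ and $8K^3T\beta\epsilon^2\le m$. Any numbers $x_i\in[0,1]$ chosen by a policy within $T$ slots satisfy $|\mathbb E\sum_{i=1}^{2m}\xi_ix_i|\le m/(2K)$.*

*2) The term $M^{2/3}T^{1/3}$.* Let $m=M-1$ and $\beta\le1/(2K)$. Add one file, indexed $0$, of popularity $1-\beta$. Put $q_i=1-\frac1K\sum_ky_{k,i}$ and
$$D(q)=K\sum_{i=1}^{2m}p_i(1-q_i)=\mathbb E\sum_{k:\,r_k\text{ light}}y_{k,r_k}.$$
The load is at least $1-q_0$ if no request is light. It is at least the last sum if exactly one request is light. Hence the expected load is at least
$$\tfrac12(1-q_0)+D(q)-K^3\beta^2.\tag{9}$$

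The oracle can store all of file $0$ and a fraction $q_i^*=\frac12+\frac{\xi_i}{2K}$ of light file $i$. Its expected load is then at most $D(q^*)$. With sums over the light files,
$$D(q)-D(q^*)=\frac{K\beta}{2m}\Big[m-\sum_iq_i+\epsilon\Big(\frac mK-\sum_i\xi_iq_i\Big)\Big].$$
The memory constraint gives $m-\sum_iq_i\ge-(1-q_0)$, and the first term of (9) absorbs this contribution. By Lemma 5, the regret per slot, averaged over $\xi$, is at least
$$\beta\epsilon/4-K^3\beta^2.\tag{10}$$
Take $\epsilon=8K^3\beta$ and $\beta=c_K(m/T)^{1/3}$, with $c_K$ small enough for Lemma 5. This completes (a).

*3) Part (b).* Use the same family of instances. Let $\mathcal E$ be the event that exactly two requests are light and that they are for different files $i,j$. For odd $K$, every row $u$ satisfies
$$\phi_1(u)-\phi_2(u)=\sum_lu_l\frac{l(K-l)}{K(K-1)}\le\sigma:=\frac{K+1}{4K}.$$
By Lemma 1(d), the load on $\mathcal E$ is at least $(1-q_i)+(1-q_j)-\sigma$. The probability of at least three light requests, or of a repeated one, is at most $K^3(\beta^3+\beta^2/m)$. So the expected load is at least
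$$\tfrac12(1-q_0)+D(q)-\sigma\mathbb P(\mathcal E)-K^4(\beta^3+\beta^2/m).$$

The oracle stores light file $i$ entirely at level $(K+\xi_i)/2$, which realizes $q^*$. On $\mathcal E$, each of the two users holds a fraction $\sigma$ of the other's file that the other lacks, and the server XORs these parts. The oracle's expected load is at most $D(q^*)-\sigma\mathbb P(\mathcal E)$.

Thus (10) holds with the error term $K^4(\beta^3+\beta^2/m)$. Take $\epsilon=16K^4\beta^2$ and $\beta=c_K(m/T)^{1/5}$. If $\beta\ge1/m$, the regret is at least $T\beta^3$, as required. Otherwise $T\ge c_KM^6$, and (b) follows from step 1.

*4) Part (c).* For a small constant $c=c(K)$, put
$$m=\big\lfloor cM(M/T)^{1/(2K-2)}\big\rfloor .$$
If $m=0$, then $T\ge c_KM^{2K-1}$ and step 1 suffices. Otherwise set
$$h=\frac{KM}{K-1}-m,\qquad \mu=\frac1{Kh},\qquad \beta=2m\mu,\qquad \epsilon=4\beta^{K-1}.$$
Add $h$ equally popular *heavy* files of total mass $1-\beta$. For small $c$, at most $2M$ files are used and Lemma 5 applies.

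By (14) in Appendix A, the expected XOR load is
$$\sum_{l<K}\rho_l\,\mathbb E\max_{k\le l+1}a_{r_k,l},\qquad \rho_l=\frac{K-l}{l+1}.$$
By convexity we may give all heavy files the same row $u$. With sums over the light files, the levels contribute as follows.

- Level $0$ contributes $K(1-\beta)u_0+K\sum_ip_ia_{i,0}$.
- Level $K-1$ contributes at least $u_{K-1}/K-\beta^K$.
- Each level $1\le l\le K-2$ contributes at least $(1-K\beta)\big[\rho_lu_l+(K-l)\sum_ip_ia_{i,l}\big]$. This counts only outcomes with at most one light request.

Add the nonpositive quantity $\frac{K\mu}{K-1}\big(\sum_{i,l}la_{i,l}-KM\big)$, where this sum is over all files. The function $\rho_l+l/(K-1)$ is convex on $\{0,\dots,K\}$ and has the strict minimum $1+1/K$ at $l=K-1$. So for small $c$, every $u_l$ has coefficient at least $1+1/K$.

For a light file, $a_{i,0}$ has coefficient $K\mu(1+\epsilon\xi_i)$. Every other $a_{i,l}$ has coefficient at least $K\mu$. This is immediate for $l\ge K-1$, and for the remaining levels it follows, for small $c$, from $K-l+\frac{Kl}{K-1}>K$. Collecting terms,
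$$\bar L(\mathbf p,a)\ge\frac1K+Km\mu+K\mu\epsilon\sum_i\xi_ia_{i,0}-\beta^K.$$

The oracle can store the heavy files and the light files with $\xi_i=1$ at level $K-1$. Its expected load is at most $1/K+Km\mu(1-\epsilon)$. By Lemma 5, the average regret per slot is at least $\beta\epsilon/2-\beta^K=\beta^K$. This proves (c). ∎

**Remark.** Additive rates behave differently. For $K=1$, step 2 has no error term, and taking $\beta=\frac12$ gives regret $\Omega(\sqrt{MT})$.

The same happens under the approximate rate of [1, Section IV]. Take $K\ge3$, $N=KM=2m$ and $\beta=1$. A cached set $S$ is then charged $K-1-\frac\epsilon M\sum_{i\in S}\xi_i$ if $|S|>M$, and at least $K-1$ otherwise. Lemma 5 with $\epsilon=\frac1{4K}\sqrt{M/T}$ gives regret at least $\sqrt{MT}/16$ against the threshold oracle. So the approximation hides the effect behind Theorem 1.

## V. Coded Placement with Two Users

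**Theorem 4.** *For $K=2$ and all $N$, $M$ and $\mathbf p$, we have $L^*_{\mathcal A}(\mathbf p)=L^*_{\mathcal U}(\mathbf p)$. Both equal the minimum of*
$$\sum_ip_i^2(1-q_i)+\sum_{i\ne j}p_ip_j\big(2-q_i-q_j-\min\{q_i,1-q_i,q_j,1-q_j\}\big)\tag{11}$$
*over $q\in[0,1]^N$ with $\sum_iq_i\le M$.*

The optimum within $\mathcal U$ was characterized in [9]. The new part is the converse for coded placement. With Theorems 1 and 3, it gives $R^*_{\mathcal A}(T)=\Theta(\sqrt T+M^{2/3}T^{1/3})$ for $K=2$ in the range of Theorem 3.

*Proof.* Let one user store the first $q_i$ fraction of file $i$ and the other the last $q_i$ fraction. The server XORs the parts that each user holds for the other, as far as their lengths allow, and sends the rest once. This achieves (11).

*1) Duality.* Call $2-\sum_ip_i^2$ minus the expected load the *saving* of a scheme. Consider weights $\omega_{ij}\ge0$, $i\ne j$, with $\omega_{ij}+\omega_{ji}=2p_ip_j$. Put
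$$\alpha_i=p_i^2+\sum_j\omega_{ij},\qquad \beta_j=\sum_i\omega_{ij}.$$
The saving of (11) is $\min_\omega\sum_i\big(\alpha_iq_i+\beta_i\min\{2q_i,1\}\big)$.

By the minimax theorem and linear programming duality, there are $\omega$ and $\lambda\ge0$ for which the largest such saving equals
$$\begin{aligned}\Gamma&=\lambda M+\sum_i\max_{0\le x\le1}\big[(\alpha_i-\lambda)x+\beta_i\min\{2x,1\}\big]\\&=\lambda M+\sum_i(\alpha_i-\alpha_i')+\sum_i(\beta_i-\beta_i').\end{aligned}$$
Here $\alpha_i'=\min\{\alpha_i,\lambda\}$ and $\beta_i'=\min\{\beta_i,(\lambda-\alpha_i')/2\}$. The second equality follows by checking $x=0,\frac12,1$. Put $\omega'_{ij}=\omega_{ij}\beta_j'/\beta_j$, read as zero if $\beta_j=0$.

*2) Entropy inequalities.* For an arbitrary scheme, define numbers in $[0,1]$ by
$$u_i=\frac{I(W_i;Z_1)+I(W_i;Z_2)}{2F},\qquad v_{ij}=\frac{I(W_j;Z_1,Z_2|W_i)}F .$$
The load for $(i,i)$ is at least $1-u_i$. If user $k$ requests $i$ and the other user requests $j\ne i$, the message has length at least $H(W_i|Z_k)+H(W_j|Z_1,Z_2,W_i)$. So the loads for $(i,j)$ and $(j,i)$ average at least $2-u_i-v_{ij}$.

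The saving is therefore at most $\sum_i\alpha_iu_i+\sum_{i\ne j}\omega_{ij}v_{ij}$. To bound it by $\Gamma$, it suffices to show
$$\sum_i\alpha_i'u_i+\sum_{i\ne j}\omega'_{ij}v_{ij}\le\lambda M.\tag{12}$$
This is trivial if $\lambda=0$, so assume $\lambda>0$.

A *branching* is an acyclic set of arcs on the files with all in-degrees at most one. Let $S$ be its set of roots. Then
$$2MF\ge H(Z_1)+H(Z_2)\ge\sum_{k=1}^2I(W_S;Z_k)+I(W_{S^c};Z_1,Z_2|W_S).$$
Expand by the chain rule, listing parents before children. Independence of the files gives
$$\sum_{i\in S}u_i+\frac12\sum_{\text{arcs }i\to j}v_{ij}\le M.\tag{13}$$

*3) Averaging over branchings.* Edmonds' theorem [21] states that nonnegative arc weights form a convex combination of branchings if and only if two conditions hold. The weight entering each vertex is at most $1$, and the weight inside each nonempty vertex set $U$ is at most $|U|-1$.

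Take $x_{ij}=2\omega'_{ij}/\lambda$. The weight entering $j$ is $2\beta'_j/\lambda\le1-\alpha_j'/\lambda$, so the first condition holds.

For the second, let $|U|=k\ge2$. If some $j\in U$ has $\alpha_j\ge\lambda$, no weight enters $j$, and the condition follows from the first. Otherwise $\alpha'=\alpha$ on $U$, and
$$\Omega:=\sum_{i\ne j\in U}\omega'_{ij}\le p(U)^2-\sum_{i\in U}p_i^2\le\frac{k-1}k\,p(U)^2\le\frac{k-1}k\sum_{i\in U}\alpha_i .$$
Hence
$$\lambda k\ge\sum_{i\in U}(\alpha_i+2\beta_i')\ge\frac{k\Omega}{k-1}+2\Omega\ge\frac{2k\Omega}{k-1}.$$
The weight inside $U$ is thus $2\Omega/\lambda\le k-1$.

So $x$ is the mean of a random branching, in which $j$ is a root with probability at least $\alpha'_j/\lambda$. Averaging (13) gives (12). ∎

## VI. Conclusions and Future Work

Coded delivery rewards treating files alike. This keeps the thresholds of an optimal placement away from crowded popularity ranges, and it removes the cache size from the long-horizon regret.

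Three questions remain open. For $K\ge4$ and $M\le T\le M^{2K}$, our bounds in $\mathcal U$ do not determine the exponent of $M$. For $K\ge3$, our upper bound does not cover an oracle with coded placement. We have also not determined the optimal dependence on $K$.

## References

[1] A. Nayak, S. F. Shah and N. Karamchandani, "On the regret of online coded caching," NCC 2024, arXiv:2312.05003.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[3] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, 2015.

[4] U. Niesen and M. A. Maddah-Ali, "Coded caching with nonuniform demands," *IEEE Trans. Inf. Theory*, 2017.

[5] J. Zhang, X. Lin and X. Wang, "Coded caching under arbitrary popularity distributions," ITA 2015.

[6] S. A. Saberali, L. Lampe and I. Blake, "Full characterization of optimal uncoded placement for the structured clique cover delivery of nonuniform demands," arXiv:1804.00807.

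[7] Y. Deng and M. Dong, "Fundamental structure of optimal cache placement for coded caching with nonuniform demands," arXiv:1912.01082.

[8] S. Sahraei, P. Quinton and M. Gastpar, "The optimal memory-rate trade-off for the non-uniform centralized caching problem with two files under uncoded placement," arXiv:1808.07964.

[9] Y. Deng and M. Dong, "Memory-rate tradeoff for caching with uncoded placement under nonuniform random demands," arXiv:2103.09925.

[10] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," arXiv:1702.04563.

[11] C.-H. Chang and C.-C. Wang, "Coded caching with full heterogeneity: Exact capacity of the two-user/two-file case," ISIT 2019.

[12] A. Nayak, K. S. Reddy and N. Karamchandani, "On the regret of coded caching with adversarial requests," ITW 2024.

[13] M. Bahadori, S. P. Shariatpanahi and B. Bahrak, "TopRank-based delivery rate optimization for coded caching under non-uniform demands," arXiv:2603.07292.

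[14] G. S. Paschos, A. Destounis, L. Vigneri and G. Iosifidis, "Learning to cache with no regrets," arXiv:1904.09849.

[15] R. Bhattacharjee, S. Banerjee and A. Sinha, "Fundamental limits of online network-caching," arXiv:2003.14085.

[16] E. Mammen and A. B. Tsybakov, "Smooth discrimination analysis," *Ann. Statist.*, 1999.

[17] A. L. Efros and B. I. Shklovskii, "Coulomb gap and low temperature conductivity of disordered systems," *J. Phys. C*, 1975.

[18] K. Wan, D. Tuninetti and P. Piantanida, "On the optimality of uncoded cache placement," ITW 2016.

[19] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," arXiv:1609.07817.

[20] N. Cesa-Bianchi, O. Dekel and O. Shamir, "Online learning with switching costs and other adaptive adversaries," NeurIPS 2013.

[21] J. Edmonds, "Optimum branchings," *J. Res. Nat. Bur. Standards*, 1967.

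[22] N. Alon, A. Hassidim, E. Lubetzky, U. Stav and A. Weinstein, "Broadcasting with side information," FOCS 2008.

[23] H. Robbins, "An empirical Bayes approach to statistics," *Proc. Third Berkeley Symp.*, 1956.

## VII. Appendix

### A. Placement and delivery: proof of Lemma 1

For each nonempty set $S$ of users, XOR delivery combines the subfiles that one member wants and exactly the other members hold. Its load is a sum of maxima of subfile sizes. For a symmetric placement, with $a_\emptyset=0$, it is
$$L(\mathbf r,a)=\sum_{S\ne\emptyset}\ \max_{k\in S}a_{r_k,|S|-1}\Big/\binom K{|S|-1}.\tag{14}$$
This gives (a)–(c) for $\mathcal X$.

For $\mathcal U$, consider the least message length as a function of arbitrary subfile lengths. It is nondecreasing, by padding with zeros, and subadditive, by concatenating codes. Its normalized limit therefore exists and is positively homogeneous and convex. Unrequested bits can be treated as zeros, and bits known to all users can be ignored. Sending additional bits uncoded gives the Lipschitz bound in (a) and the upper bound in (b). The other assertions of (a) and (b) are immediate.

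For (c) we use the confusion graph, as in [22]. Two values of the library are adjacent if some user has the same cache but a different requested file under them. Zero-error codes are colorings of this Cayley graph. If it has $V$ vertices and independence number $\alpha$, covering by random translates shows that its chromatic number lies between $V/\alpha$ and $(1+\ln V)V/\alpha$. So the load is $\lim F^{-1}\log_2(V/\alpha)$.

Now delete $xF$ requested bits that nobody stores. Two values that differ only in these bits are adjacent, so an independent set projects injectively. Its image is independent in the smaller graph, since the deleted bits affect no cache. Thus $\alpha$ does not decrease, while $V$ falls by the factor $2^{xF}$. This proves (c).

The inequality in (d) is the acyclic bound of [18], [19]; see [8] for its use with nonuniform demands. Successive decoding shows that the message length is at least
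$$\sum_{k\le s}H(W_{r_k}\mid Z_1,\dots,Z_k,W_{r_1},\dots,W_{r_{k-1}})=F\sum_{k\le s}\phi_k(a_{r_k}).$$
For $s=K$ and equal rows, (14) attains this, because $\sum_{k=1}^K\binom{K-k}l=\binom K{l+1}$. ∎

### B. Proof of Lemma 2

Let $\beta=q(J)$, and let $u$ be the average row on $J$. With $i$ uniform on $J$, put
$$\delta_l=\mathbb E|a_{i,l}-u_l|,\qquad \delta=\sum_{l=1}^{K-1}\delta_l,\qquad \Delta=\delta+\delta_0+\delta_K,\qquad \kappa=\min\{u_0,u_K\}.$$
Rows sum to one, so $|\delta_0-\delta_K|\le\delta$. Also $\delta_l\le2u_l$. Hence
$$\Delta\le2\delta+4\kappa.\tag{15}$$

Let $\mathcal E$ be the event that the $K$ requests are distinct and lie in $J$. Each file of $J$ has popularity at most $2\beta/|J|\le\beta/(2K)$, so $\mathbb P(\mathcal E)\ge2(\beta/2)^K$. We make two changes to $a$, both of which preserve memory.

*1) Averaging.* Let $\bar a$ replace every row of $J$ by $u$, and put $D(\mathbf r)=L(\mathbf r,a)-L(\mathbf r,\bar a)$. The permutations of $J$ act on request vectors. By convexity, $D$ has nonnegative average on every orbit.

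On the orbit $\mathcal E$ we can do better. Put $\psi_k=\phi_k-\phi_{k+1}$ for $1\le k<K$. Apply Lemma 1(d) to $\mathbf r$, and to $\mathbf r$ with positions $k,k+1$ exchanged. For uniform $\mathbf r\in\mathcal E$, both lower bounds have mean $\sum_j\phi_j(u)=L(\mathbf r,\bar a)$. Taking the larger of the two, the average of $D$ on $\mathcal E$ is at least
$$\tfrac12\mathbb E|\psi_k(a_{r_k})-\psi_k(a_{r_{k+1}})|\ge\tfrac12\mathbb E|\psi_k(a_i-u)|.$$
The last step replaces a distinct pair by an independent pair and applies Jensen's inequality.

Since $\psi_k(v)=\sum_{l\ge1}v_l\binom{K-k-1}{l-1}/\binom Kl$, binomial inversion gives
$$v_l=\binom Kl\sum_{s=0}^{l-1}(-1)^{l-1-s}\binom{l-1}s\psi_{K-1-s}(v),\qquad1\le l<K.$$
Thus $\delta\le\frac12\,3^K\max_k\mathbb E|\psi_k(a_i-u)|$. So the average of $D$ on $\mathcal E$ is at least $3^{-K}\delta$.

Let $P$ be the law of $\mathbf r$, and let $\bar P$ be its average over permutations of $J$. Then $\bar P(\mathcal E)=P(\mathcal E)$ and
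$$|P-\bar P|\le\big((1+\eta)^K-1\big)\bar P\le2^K\eta\bar P .$$
Lemma 1(a) gives $\mathbb E_{\bar P}|D|\le K\beta\Delta$. Therefore
$$\bar L(\mathbf q,a)-\bar L(\mathbf q,\bar a)\ge3^{-K}\delta\,\mathbb P(\mathcal E)-2^KK\eta\beta\Delta.$$

*2) Merging levels $0$ and $K$.* In every row of $\bar a$ indexed by $J$, remove $\kappa/K$ from level $0$ and $(K-1)\kappa/K$ from level $K$, and add $\kappa$ to level $K-1$. Call the result $a'$.

By Lemma 1(c), the removal saves $\kappa/K$ for each distinct requested file of $J$. If there is such a file, a single XOR of size $\kappa/K$ delivers all the added parts. So the load never increases, and on $\mathcal E$ it falls by at least $(K-1)\kappa/K\ge\kappa/2$.

By (15), $3^{-K}\delta+\kappa/2\ge3^{-K}\Delta/2$. Optimality of $a$ now gives
$$0\ge\bar L(\mathbf q,a)-\bar L(\mathbf q,a')\ge\Delta\big[(\beta/6)^K-2^KK\eta\beta\big].$$
If the rows of $J$ are not all equal, then $\Delta>0$, and so $\beta^{K-1}\le12^KK\eta\le288^{K-1}\eta$. ∎

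### C. Proof of Lemma 3

Suppress $a$, and put $g_i(\mathbf w)=1+L(\emptyset,\mathbf w)-L(i,\mathbf w)$. By Lemma 1(b), it lies in $[0,1]$. If $i$ does not occur in $\mathbf w$, then parts (a)–(c) give $g_i(\mathbf w)\le1-a_{i,0}$. The memory constraint implies $\sum_i(1-a_{i,0})\le KM$. This proves the first assertion.

For a vector $\mathbf w$ of $K-2$ requests, define
$$H_{ij}=L(i,j,\mathbf w)-L(\emptyset,j,\mathbf w)-L(i,\emptyset,\mathbf w)+L(\emptyset,\emptyset,\mathbf w).$$
This is symmetric in $i,j$ and equals $g_i(\emptyset,\mathbf w)-g_i(j,\mathbf w)$.

Put $v_i=1$ if $i$ occurs in $\mathbf w$, and $v_i=1-a_{i,0}$ otherwise. Then $|H_{ij}|\le1$, and $|H_{ij}|\le\sqrt{v_iv_j}$ for $i\ne j$. Since $\sum_iv_i\le KM+K-2$, Cauchy–Schwarz gives
$$|e^{\mathsf T}He|\le\min\{\|e\|_1^2,\,K(M+1)\|e\|_2^2\}.$$
Because $\sum_ie_i=0$, the polynomial $x\mapsto\bar L(\mathbf q+xe,a)$ has derivative $-K\sum_ie_ig_i$ at zero. On $[0,1]$, its second derivative is $K(K-1)$ times an average of $e^{\mathsf T}He$ over $\mathbf w$. Taylor's theorem gives (1).

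Finally, let $x=q_i-q_j>0$, and let $\mathbf q'$ exchange these two popularities. By (1),
$$\big|\bar L(\mathbf q',a)-\bar L(\mathbf q,a)-Kx(g_i-g_j)\big|\le2K^2x^2 .$$
Exchanging the popularities has the same effect as exchanging the two rows. So the difference of loads is nonnegative if $a$ is optimal, and zero if $a_i=a_j$. This proves the last two assertions. ∎

### D. Proof of Lemma 4

Let $Y_i$ be independent Poisson variables with means $np_i$, and put $\Phi(I)=\sum_i\mathbb P(Y_i\in I)$. Let $f_i^1(k)=k/n-p_i$ and $f_i^2(k)=\sqrt k/n$. For a count vector $x$ and a set $U$ of files, define
$$\zeta_U(x)=\sum_{b=1}^2\ \sup_{j\ge1}\Big|\sum_{i\in U}\Big(f_i^b(x_i)\mathbf 1\{x_i\ge j\}-\mathbb E\big[f_i^b(Y_i)\mathbf 1\{Y_i\ge j\}\big]\Big)\Big|,$$
$$\Lambda_U(x)=\sup_{j\ge1}\Big[\sum_{i\in U}\big(\mathbb P(Y_i\ge j)-2\cdot\mathbf 1\{x_i\ge j\}\big)\Big]_+ .$$
We take $\zeta$ and $\Lambda$ to be these quantities for $x=(n_i)$ and the set of all files.

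*1) Moments for Poisson counts.* Symmetrize with independent signs. Given $Y$, each supremum in $\zeta_U(Y)$ is then bounded by a maximal partial sum, taken in decreasing order of $Y_i$. Doob's inequality bounds the expectation of each original supremum by
$$4\Big(\sum_i\mathbb Ef_i^b(Y_i)^2\Big)^{1/2}\le4/\sqrt n.$$

For $z>0$ and an integer $k\ge0$, let $j_k$ be the largest $j\ge1$ with $\sum_{i\in U}\mathbb P(Y_i\ge j)>2k+z$, if there is one. If $\Lambda_U(Y)>z$, then for some $k$ at most $k$ files of $U$ have $Y_i\ge j_k$. The Chernoff bound gives
$$\mathbb P(\Lambda_U(Y)>z)\le\sum_{k\ge0}e^{-(2k+z)/8}.$$
Hence $\mathbb E\Lambda_U(Y)\le C$.

*2) Moments for the actual counts.* If $p(U)\le\frac12$, the law of $(n_i)_{i\in U}$ has density
$$\frac{\mathbb P\big(\mathrm{Poi}(n(1-p(U)))=n-\sum_{i\in U}x_i\big)}{\mathbb P(\mathrm{Poi}(n)=n)}\le C$$
with respect to the law of $(Y_i)_{i\in U}$, by Stirling's formula. So both moment bounds transfer. For a singleton $U$ they hold directly, because $\Lambda_U\le1$ and $|f_i^b|$ has mean at most $1/\sqrt n$ under either law.

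Starting from singletons, merge pairs of sets for as long as some union has mass at most $\frac12$. At most three sets remain. Both $\zeta_U$ and $\Lambda_U$ are subadditive in $U$, so $\mathbb E\zeta\le C/\sqrt n$ and $\mathbb E\Lambda\le C$.

*3) The bias.* We use the identity
$$\mathbb E\big[(Y_i-np_i)\mathbf 1\{Y_i\ge j\}\big]=j\,\mathbb P(Y_i=j),$$
which comes from the same Poisson recursion as Robbins' formula [23]. Together with the definitions, it gives
$$G_j\le\zeta+\frac jn\Phi(\{j\}),\qquad \Phi([j,\infty))\le2m_j+\Lambda.\tag{16}$$
This proves (2). For $j\ge25$, every point of $I_j$ is at least $4j/5$, so
$$\frac{\sqrt j}n\Phi(I_j)\le C(Q_j+\zeta).\tag{17}$$

Let $\pi$ be any Poisson mass function with positive mean. For integers $0\le s\le\sqrt j/3$,
$$\frac{\pi(j)^3}{\pi(j-2s)\,\pi(j+s)^2}=\frac{(j-2s)!\,((j+s)!)^2}{(j!)^3}\le\Big(\frac{j+s}{j-2s}\Big)^{2s}\le e^{18s^2/j}\le8 .$$
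Take cube roots, sum over the files and over $s$, and apply Hölder's inequality. For $\theta\in[0,2/3]$ this gives
$$\frac{\sqrt j}3\Phi(\{j\})\le2\,\Phi(I_j)^{1/3}\,\Phi\big(I_j\cap[j,\infty)\big)^{2/3}\le2\,\Phi(I_j)^{1-\theta}\,\Phi([j,\infty))^\theta .$$
Combining this with (16) and (17) proves (3). ∎

### E. Proof of Lemma 5

Flipping one pair of signs changes the law of one request by the divergence
$$\frac{\beta\epsilon}m\ln\frac{1+\epsilon}{1-\epsilon}\le\frac{4\beta\epsilon^2}m .$$
The policy sees at most $KT$ requests. By Pinsker's inequality, the two laws of its observations are within total variation $\sqrt{2KT\beta\epsilon^2/m}\le1/(2K)$.

Since $x_{2s-1}-x_{2s}\in[-1,1]$, it follows that
$$\big|\mathbb E\,\xi_{2s-1}(x_{2s-1}-x_{2s})\big|\le1/(2K).$$
Summing over the $m$ pairs completes the proof. ∎
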